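\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\bp}{\mathbf{b}^{\perp}}
\newcommand{\bt}{\tilde{\mathbf{b}}}
\newcommand{\rb}{\bar{\mathbf{r}}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Range}{Range}

\title{Optimal Residual Methods Under Inconsistent\\ Convex Gradient Systems}
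\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an inconsistent positive semi-definite linear system, conjugate direction methods can recover the least-squares residual and the pseudo-inverse solution. We ask what can be recovered from $\f F(\f x)=\f b$ when $\f F$ is the $L$-Lipschitz gradient of a convex function, as in the dual of an infeasible strongly convex program. We give a short recurrence that, after $N\ge2$ evaluations of $\f F$, returns a convex combination $\rb$ of residuals with
\[
\|\rb\|^2\le\|\f b-\f F(\f z)\|^2+L^2\|\f z\|^2/S_N^2\qquad\text{for every }\f z .
\]
Here $S_N\sim2N^2/\varpi^2$, and $\varpi$ is the lemniscate constant. If a least-squares solution of norm at most $R$ exists, the optimal value is therefore reached to within $L^2R^2/S_N^2=O(N^{-4})$. This is exactly the minimax error of deterministic first-order methods that return an attainable residual, for every $N\ge 2$ and every dimension $d\ge2N+3$. In the same setting, other coefficients are exactly minimax for estimating the least-squares residual vector, with error asymptotic to $\pi LR/N^2$. The displayed inequality also holds for the residual at a single point, with a constant that is asymptotically at most four times larger. Finally, in contrast to the linear case, keeping that point bounded slows the optimal worst-case rate from $N^{-4}$ to $N^{-2}$.
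\end{abstract}

\section{Introduction}
This paper concerns the system of equations
\begin{equation}\label{eq:system}
\f F(\f x)=\f b,
\end{equation}
where $\f b\in\Rd$ and $\f F$ is the gradient of a smooth convex function. The basic example is $\f F(\f x)=\f{Ax}$ with $\f A$ symmetric and positive semi-definite (PSD). For symmetric linear systems with $\f b\notin\Range(\f A)$, Lim, Liu and Roosta \cite{lim} showed that the conjugate gradient (CG) method \cite{hs} does not reach a least-squares solution, whereas the conjugate residual (CR) method does. They also showed that the last search direction of either method reveals the least-squares residual $\bp$. Removing this direction from a least-squares solution in the Krylov subspace gives the pseudo-inverse solution; see also \cite{liu}.

Nonlinear inconsistent systems are equally common. They arise as the duals of infeasible convex programs, where $\bp$ is the smallest shift of the constraints that restores feasibility \cite{chiche,bhm}. They also arise in scaling problems, where $\bp$ certifies that no scaling exists \cite{hirai}. The function $\|\f b-\f F(\f x)\|^2$ is then nonconvex, and the Krylov structure behind CG and CR is lost. It follows from work of Pazy \cite{pazy} that gradient descent drifts in the direction of $\bp$. For general nonexpansive iterations, Park and Ryu \cite{park} estimated the drift with an error of the optimal order $N^{-1}$ after $N$ steps. The closest earlier work is by Sakabe \cite{sakabe}, who showed that Nesterov's method minimizes the squared norm over the closure of the set of residuals at the rate $O(N^{-2})$.

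Much more is known for consistent systems. The method of Kim and Fessler \cite{ogm} is exactly minimax for function values, by a lower bound of Drori \cite{drori}. The squared residual can be reduced at the rate $N^{-4}$ \cite{ogmg,nggd,lemn}. Our aim is a theory of this precision for inconsistent systems, in which the target $\bp$ is itself unknown and may be arbitrarily large.

\subsubsection*{Contributions}
Let $\f F$ be the $L$-Lipschitz gradient of a convex function. Our results are as follows. All lower bounds are for deterministic first-order methods in dimension at least $2N+3$ (or $2N+5$, where stated).
\begin{enumerate}[label=(\roman*)]
\item We give a short recurrence whose averaged residual satisfies the inequality in the abstract (Theorem~\ref{thm:ls}). When a least-squares solution exists, this gives the rate $N^{-4}$, uniformly in $\|\bp\|$. The guarantee is exactly minimax for every $N\ge2$ (Theorem~\ref{thm:lower}).
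\item With other coefficients, the same recurrence is exactly minimax for estimating $\bp$ (Theorems~\ref{thm:est} and~\ref{thm:lower}). The two minimax values are different.
\item We prove the same type of inequality for the residual at a single point (Theorem~\ref{thm:point}). Here the constant is determined only up to an asymptotic factor of four.
\item We show that removing the drift along $\bp$, which costs nothing for linear systems, has an unavoidable cost for nonlinear ones. We find the trade-off between the norm of the solution and its residual up to absolute constants (Theorems~\ref{thm:bounded} and~\ref{thm:drift}).
\end{enumerate}
Table~\ref{table:summary} collects the resulting complexities.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Output & Error & Minimax error\\
\hline
Any vector $\f r$ & $\|\f r-\bp\|^2$ & $L^2R^2/T_N^2\sim\pi^2L^2R^2/N^4$\\
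\hline
An attainable residual $\f r$ & $\|\f r\|^2-\|\bp\|^2$ & $L^2R^2/S_N^2\sim\frac14\varpi^4L^2R^2/N^4$\\
\hline
A point $\f x$ & $\|\f r(\f x)\|^2-\|\bp\|^2$ & in $[\,L^2R^2/S_{N+1}^2,\ \varpi^4L^2R^2/(N+1)^4\,]$\\
\hline
A point with $\|\f x\|\le D$ & $\|\f r(\f x)\|^2-\|\bp\|^2$ & $\Theta\big(L^2R^2/N^4+\beta LR^2/(DN^2)\big)$\\
\hline
\end{tabular}
\caption{Deterministic methods with $N\ge5$ evaluations in dimension $d\ge2N+5$, on systems with a normal solution of norm at most $R$. In the last row, $D\ge7R$ and $\|\bp\|=\beta>0$.}\label{table:summary}
\end{table}

After fixing notation, we recall in Section~\ref{sec:review} how conjugate directions find $\bp$, and why this does not carry over to nonlinear systems. Section~\ref{sec:upper} develops the methods, and Section~\ref{sec:lower} proves the lower bounds. The coefficients are constructed in Appendix~\ref{sec:weights}.

\subsubsection*{Notations and Definitions}
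Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. The lemniscate constant is
\[
\varpi=\int_0^{\pi/2}\frac{d\theta}{\sqrt{\sin\theta}}=\int_0^1\frac{d\rho}{\sqrt{\rho(1-\rho^2)}}=2.6220\ldots,\qquad\text{so that }\varpi^4<48 .
\]
The following assumption is in force throughout.

\begin{assumption}[Convex Gradient System]
We have $\f F=\nabla\varphi$, where $\varphi:\Rd\to\mathbb R$ is convex and $\f F$ is Lipschitz continuous with a known constant $L>0$.
\end{assumption}

The residual at $\f x$ is $\f r(\f x)=\f b-\f F(\f x)$. The closure $\mathcal C$ of $\Range(\f F)$ is convex, because it is the closure of the domain of the conjugate of $\varphi$ \cite[Theorems~23.4 and~23.5]{rock}. Let $\bt$ be the projection of $\f b$ onto $\mathcal C$, and put $\bp=\f b-\bt$. For a linear system, these are the components of $\f b$ in the range and the null space. We are mainly interested in $\bp\ne\f0$, but the upper bounds do not require this.

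\begin{definition}[Attainable Residuals and Excess]
A vector $\f r\in\f b-\mathcal C$ is an \emph{attainable residual}. Its \emph{excess} is $\ex(\f r)=\|\f r\|^2-\|\bp\|^2$.
\end{definition}

Convex combinations of residuals are attainable. Since $\bp$ is the attainable residual of least norm, every attainable $\f r$ satisfies
\begin{equation}\label{eq:proj}
\lr{\bp,\f r-\bp}\ge0,\qquad\text{and hence}\qquad\|\f r-\bp\|^2\le\ex(\f r).
\end{equation}
For linear systems, both are equalities.

\begin{definition}[Normal Solutions]
A \emph{normal solution} is a point $\f x$ with $\f F(\f x)=\bt$, that is, a minimizer of $\|\f r(\f x)\|$. We write $\mathcal P(L,R)$ for the class of systems that have a normal solution of norm at most $R$.
\end{definition}

\begin{definition}[First-order Method]
An \emph{$N$-evaluation method} is a deterministic procedure that evaluates $\varphi$ and $\f F$ at $N$ adaptively chosen points of $\Rd$ and then returns a vector. It may know $\f b$, $L$ and $R$, and its points need not lie in the span of earlier residuals.
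\end{definition}

\begin{remark}[Initialization and Scaling]
All iterations start at $\f0$ and are run in exact arithmetic. Dividing $\varphi$ and $\f b$ by $L$ reduces every statement to the case $L=1$, which we use in the proofs.
\end{remark}

\section{Conjugate Directions: Review}\label{sec:review}
Let $f(\f x)=\varphi(\f x)-\lr{\f b,\f x}$, so that $\f r=-\nabla f$, and write $\f r_k=\f r(\f x_k)$. The Fletcher--Reeves form of CG \cite{fr} sets $\f p_0=\f r_0$ and
\[
\f x_{k+1}=\f x_k+\alpha_k\f p_k,\qquad\f p_{k+1}=\f r_{k+1}+\frac{\|\f r_{k+1}\|^2}{\|\f r_k\|^2}\,\f p_k,
\]
where $\alpha_k$ minimizes $f$ along $\f p_k$. The identities in the next fact are classical.

\begin{fact}[CG Directions Are Averaged Residuals]\label{fact:cg}
Let $\bp\ne\f0$. As long as the line searches have solutions,
\[
\rb_k\triangleq\frac{\|\f r_k\|^2}{\|\f p_k\|^2}\,\f p_k=\frac{\sum_{j\le k}\|\f r_j\|^{-2}\,\f r_j}{\sum_{j\le k}\|\f r_j\|^{-2}},\qquad\sum_{j\le k}\frac1{\|\f r_j\|^2}=\frac1{\|\rb_k\|^2}\le\frac1{\|\bp\|^2}.
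\]
In particular, either a line search fails or $\|\f r_k\|\to\infty$.
\end{fact}
\begin{proof}
The recurrence gives $\f p_k/\|\f r_k\|^2=\sum_{j\le k}\f r_j/\|\f r_j\|^2$. Since $\f r_{j+1}\perp\f p_j$, the squared norm of this vector is $\sum_{j\le k}\|\f r_j\|^{-2}$. Finally, $\rb_k$ is attainable.
\end{proof}

For PSD linear systems, $\rb_k$ is the CR residual \cite{zw}, and it equals $\bp$ at termination \cite{lim}. This conclusion can fail for nonlinear systems. Take $\varphi(s,t)=\sqrt{1+(t-1)^2}$ and $\f b=(1,0)$. Then $\bp=(1,0)$ and $\f r_0=(1,1/\sqrt2)$. Since $\lr{\f r(\f x),\f r_0}>0$ for all $\f x$, the first line search fails, and CG stops with $\rb_0\ne\bp$.

We will keep the idea of averaging residuals, and replace orthogonality by the following form of the basic inequality for smooth convex functions \cite[Theorem~2.1.5]{nesterov}.

\begin{fact}\label{fact:basic}
Let $L=1$, $\f u(\f x)=\f x+\f r(\f x)$ and $\psi(\f x)=f(\f x)-\hf\|\f r(\f x)\|^2$. For all $\f x,\f y\in\Rd$,
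\begin{equation}\label{eq:basic}
\psi(\f x)-\psi(\f y)\le\lr{\f r(\f x),\f u(\f y)-\f u(\f x)}.
\end{equation}
\end{fact}
This is a rearrangement of $f(\f y)\ge f(\f x)-\lr{\f r(\f x),\f y-\f x}+\hf\|\f r(\f x)-\f r(\f y)\|^2$. The technique of designing methods from weighted sums of such inequalities comes from performance estimation \cite{dt,thg,ogm}.

\section{Inconsistent Nonlinear Systems}\label{sec:upper}

\subsection{Unifying Framework}
Consider weights $a_k>0$, $c_k\ge0$ and $\lambda_k\ge0$ for $0\le k\le n$, with some $\lambda_k>0$. Define
\[
E=\sum_{k=0}^na_k,\qquad S=\sum_{k=0}^n\lambda_k,\qquad\tau=1-\frac1E,\qquad\sigma_k=\sum_{i<k}(a_i+c_i),
\]
and
\[
K_{ij}=a_ia_j+\tau(a_ic_j+c_ia_j)+\lambda_i\lambda_j .
\]
We call the weights \emph{admissible} if $K_{kk}=2\sigma_{k+1}$ for all $k$. Each admissible choice defines an instance of Algorithm~\ref{alg:main}. The algorithm stores a fixed number of vectors and uses neither $R$ nor $\bp$.

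\begin{algorithm}[htbp]
\caption{Weighted Residual Method}\label{alg:main}
\begin{algorithmic}[1]
\Require $\f F$, $\f b$, $L$ and admissible weights $(a_k,c_k,\lambda_k)_{k=0}^n$
\State $\f u_{-1}=\f s_a=\f s_c=\f s_\lambda=\f0$
\For{$k=0,\dots,n$}
\State $\f x_k=\big(\sigma_k\f u_{k-1}+[(a_k+\tau c_k)\f s_a+\tau a_k\f s_c+\lambda_k\f s_\lambda]/L\big)/\sigma_{k+1}$
\State $\f r_k=\f b-\f F(\f x_k)$
\State $\f u_k=\f x_k+\f r_k/L$
\State $\f s_a=\f s_a+a_k\f r_k$,\quad $\f s_c=\f s_c+c_k\f r_k$,\quad $\f s_\lambda=\f s_\lambda+\lambda_k\f r_k$
\EndFor
\State \Return $\f x_n$ and $\rb=\f s_\lambda/S$ \Comment{Attainable Residual}
\end{algorithmic}
\end{algorithm}

Below, $\f s_a,\f s_c,\f s_\lambda$ are the final values of the sums, and $\eps=\f u_n-\tau\f s_a$ when $L=1$. We also set
\[
\Delta=\varphi(\f0)-\inf_{\f x}\{\varphi(\f x)-\lr{\bt,\f x}\}\in[0,\infty],
\]
which can be finite even if there is no normal solution.

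\begin{lemma}\label{lem:master}
Let $L=1$. In Algorithm~\ref{alg:main}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\sigma_{n+1}\f u_n=\sum_{i}\big(\sigma_{i+1}+\sum_{j>i}K_{ji}\big)\f r_i$.
\item For every $\f z\in\Rd$, with $\f q=\f r(\f z)$,
\[
S^2\|\rb\|^2+\|\f s_a-E\f q-\f z\|^2\le\|\f z\|^2+E(E-2)\|\f q\|^2+2\lr{E\f q+\f s_c,\eps}.
\]
\item If $\eps=\f0$ and $S^2=E(E-2)$, then $\ex(\rb)\le2\Delta/(E-2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By admissibility, Steps 3 and 5 give
\begin{equation}\label{eq:step}
\sigma_{k+1}\f u_k-\sigma_k\f u_{k-1}=\sum_{i<k}K_{ki}\f r_i+\hf K_{kk}\f r_k .
\end{equation}
Summing over $k$ proves (a).

Next, add \eqref{eq:basic} for the pairs $(\f x_k,\f z)$, $(\f x_k,\f x_{k-1})$ and $(\f x_k,\f x_n)$, with weights $a_k$, $\sigma_k$ and $c_k$, respectively; note that $\sigma_0=0$. The left-hand sides telescope, and we obtain
\begin{align}
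E\big(\psi(\f x_n)-\psi(\f z)\big)&\le\lr{\f s_a,\f u(\f z)}+\lr{\f s_c,\f u_n}-\sum_k\lr{\f r_k,\sigma_{k+1}\f u_k-\sigma_k\f u_{k-1}}\notag\\
&=\lr{\f s_a,\f u(\f z)}+\lr{\f s_c,\eps}-\hf\|\f s_a\|^2-\hf\|\f s_\lambda\|^2.\label{eq:sum}
\end{align}
The equality holds because, by \eqref{eq:step}, the last sum is $\hf\sum_{i,j}K_{ij}\lr{\f r_i,\f r_j}$.

Suppose that a vector $\f q$ and a number $\zeta$ satisfy
\begin{equation}\label{eq:close}
\psi(\f z)-\psi(\f x_n)\le\lr{\f q,\f u_n-\f u(\f z)}+\zeta,
\end{equation}
and put $\f y=\f u(\f z)-\f q$. Add $E$ times \eqref{eq:close} to \eqref{eq:sum}, and use $E\f u_n=(E-1)\f s_a+E\eps$. This gives
\[
0\le\lr{\f s_a-E\f q,\f y}+E\lr{\f q,\f s_a}-E\|\f q\|^2-\hf\|\f s_a\|^2-\hf\|\f s_\lambda\|^2+\lr{E\f q+\f s_c,\eps}+E\zeta .
\]
Completing the square yields
\begin{equation}\label{eq:master}
S^2\|\rb\|^2+\|\f s_a-E\f q-\f y\|^2\le\|\f y\|^2+E(E-2)\|\f q\|^2+2\lr{E\f q+\f s_c,\eps}+2E\zeta .
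\end{equation}
By \eqref{eq:basic}, we may take $\f q=\f r(\f z)$ and $\zeta=0$. Then $\f y=\f z$, which proves (b).

For (c), assume $\Delta<\infty$, and take $\f z=\f0$ and $\f q=\bp$. The function $g(\f x)=\varphi(\f x)-\lr{\bt,\f x}$ has gradient $\f q-\f r(\f x)$, and
\[
\psi(\f x)+\lr{\f q,\f u(\f x)}=g(\f x)-\hf\|\nabla g(\f x)\|^2+\hf\|\f q\|^2 .
\]
A gradient step shows that $g(\f x_n)-\hf\|\nabla g(\f x_n)\|^2\ge\inf g$. Since $\f y=-\nabla g(\f0)$, inequality \eqref{eq:close} holds with $\zeta=\Delta-\hf\|\f y\|^2$. As $E>2$, \eqref{eq:master} gives $S^2\ex(\rb)\le2E\Delta$.
\end{proof}

When all $c_k$ vanish, the term involving $\eps$ can be computed explicitly.

\begin{lemma}\label{lem:nu}
Let $L=1$ and $c_k=0$ for all $k$, and define $\nu_i=\sigma_i(a_i+1)+\lambda_i\sum_{j<i}\lambda_j\ge0$. Then
\begin{equation}\label{eq:nu}
E\eps=\sum_i(S\lambda_i-\nu_i)\f r_i,\qquad2\sum_i\nu_i=S^2+E(E-2).
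\end{equation}
Furthermore, for every $\f z$, with $\f q=\f r(\f z)$,
\begin{equation}\label{eq:est}
S^2\|\rb-\f q\|^2+2\sum_i\nu_i\lr{\f q,\f r_i-\f q}\le\|\f z\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\sum_jK_{ji}=Ea_i+S\lambda_i$, $\sum_{j<i}K_{ji}=\nu_i-\sigma_i$ and $K_{ii}=2\sigma_{i+1}$. Hence
\[
\sigma_{i+1}+\sum_{j>i}K_{ji}=(E-1)a_i+S\lambda_i-\nu_i .
\]
Since $\sigma_{n+1}=E$, Lemma~\ref{lem:master}(a) gives the first identity in \eqref{eq:nu}. The left-hand sides above add up to $\hf\sum_{i,j}K_{ij}=\hf(E^2+S^2)$, which gives the second. Substituting both into Lemma~\ref{lem:master}(b) proves \eqref{eq:est}.
\end{proof}

\subsection{The Least-squares Residual}
By \eqref{eq:nu}, we have $\eps=\f0$ if $\nu_i=S\lambda_i$ for all $i$. This happens when the partial sums of the weights lie on a circle. The next lemma is proved in Appendix~\ref{sec:weights}, where the points are found by solving one scalar equation.

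\begin{lemma}[Circular Weights]\label{lem:circle}
For $N\ge2$, there are numbers
\[
0=\sigma_0<2=\sigma_1<\dots<\sigma_N,\qquad S_N=\xi_0=\xi_1>\dots>\xi_N=0
\]
such that, with $a_k=\sigma_{k+1}-\sigma_k$ and $\lambda_k=\xi_k-\xi_{k+1}$,
\[
(\sigma_k-1)^2+\xi_k^2=1+S_N^2\quad(0\le k\le N),\qquad a_k^2+\lambda_k^2=2\sigma_{k+1}\quad(0\le k<N).
\]
Moreover, $S_N\ge2N^2/\varpi^2$ and $S_N/N^2\to2/\varpi^2$.
\end{lemma}

With $c_k=0$ and $n=N-1$, these weights are admissible, with $S=S_N$ and $E=1+\sqrt{1+S_N^2}$. The chord $(a_k,-\lambda_k)$ has squared length $2\sigma_{k+1}$. Its inner products with the radii to its two endpoints are therefore $-\sigma_{k+1}$ and $\sigma_{k+1}$. In coordinates, these say
\begin{equation}\label{eq:chord}
\lambda_k\xi_k-a_k(\sigma_k-1)=\sigma_{k+1},\qquad(a_k-1)(\sigma_{k+1}-1)=1+\lambda_k\xi_{k+1}.
\end{equation}

\begin{theorem}[Least-squares Residual with Algorithm~\ref{alg:main}]\label{thm:ls}
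Let $N\ge2$. With the circular weights, Algorithm~\ref{alg:main} uses $N$ evaluations and returns an attainable residual with
\begin{equation}\label{eq:oracle}
\|\rb\|^2\le\inf_{\f z\in\Rd}\Big\{\|\f b-\f F(\f z)\|^2+\frac{L^2}{S_N^2}\|\f z\|^2\Big\}.
\end{equation}
In particular, $\rb\to\bp$ as $N\to\infty$ for every system, and on $\mathcal P(L,R)$,
\[
\ex(\rb)\le\frac{L^2R^2}{S_N^2}\le\frac{\varpi^4L^2R^2}{4N^4}.
\]
Whether or not a normal solution exists, we also have $\ex(\rb)\le2L\Delta/(\sqrt{1+S_N^2}-1)$.
\end{theorem}
\begin{proof}
The first identity in \eqref{eq:chord} is $\lambda_k\xi_k=\sigma_k(a_k+1)$. Since $\sum_{j<k}\lambda_j=S-\xi_k$, it follows that $\nu_k=S\lambda_k$. By \eqref{eq:nu}, $\eps=\f0$ and $S^2=E(E-2)$. Parts (b) and (c) of Lemma~\ref{lem:master} now give \eqref{eq:oracle} and the last claim. The right-hand side of \eqref{eq:oracle} tends to $\|\bp\|^2$, so convergence follows from \eqref{eq:proj}.
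\end{proof}

When $\Delta<\infty$, the last bound has the order $N^{-2}$ obtained in \cite{sakabe}. The same method improves this to $N^{-4}$ as soon as a normal solution exists.

\begin{remark}[Infeasible Convex Programs]
Consider minimizing a closed, $m$-strongly convex function $h$ subject to $\f{By}=\f b$. Let $\f y(\f x)$ minimize $h(\f y)-\lr{\f x,\f{By}}$. Then $\f F(\f x)=\f{By}(\f x)$ is a convex gradient with $L=\|\f B\|^2/m$. The average $\bar{\f y}=\sum_k\lambda_k\f y(\f x_k)/S_N$ lies in the domain of $h$, and $\rb=\f b-\f B\bar{\f y}$ is its actual constraint violation. If the closest feasible program, with constraint $\f{By}=\bt$, has a Lagrange multiplier of norm at most $R$, then the squared violation of $\bar{\f y}$ is within $L^2R^2/S_N^2$ of the least possible.
\end{remark}

If we only want to approximate the vector $\bp$, then by \eqref{eq:proj} the sum in \eqref{eq:est} can be discarded. We are then free to make $S$ larger. For $\gamma_0,\dots,\gamma_{N-1}>0$, write $\Gamma_k=\sum_{i\ge k}\gamma_i$, and define
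\begin{equation}\label{eq:TN}
T_N=\min_{\gamma_0,\dots,\gamma_{N-1}>0}\ \frac12\sum_{k=0}^{N-1}\frac{1+\Gamma_k^2}{\gamma_k}.
\end{equation}

\begin{lemma}[Cycloidal Weights]\label{lem:cycloid}
The minimum in \eqref{eq:TN} is attained. At a minimizer, the weights $a_k=\Gamma_k/\gamma_k$, $c_k=0$ and $\lambda_k=1/\gamma_k$ are admissible, and $\sum_k\lambda_k=\sum_ka_k^2\gamma_k=T_N$. Moreover,
\[
N^2/\pi\le T_N\le(N+1)(N+1+\log N)/\pi .
\]
\end{lemma}
The proof is again in Appendix~\ref{sec:weights}.

\begin{theorem}[Recovering $\bp$ with Algorithm~\ref{alg:main}]\label{thm:est}
Let $N\ge1$. With the cycloidal weights, Algorithm~\ref{alg:main} uses $N$ evaluations, and on $\mathcal P(L,R)$,
\[
\|\rb-\bp\|\le LR/T_N\le\pi LR/N^2 .
\]
\end{theorem}
\begin{proof}
Take a normal solution $\f z$ with $\|\f z\|\le R$ in \eqref{eq:est}, and use \eqref{eq:proj}.
\end{proof}

\begin{remark}
The names of the weights come from a mechanical analogy, which is not used in the proofs. When $c_k=0$, admissibility says that the step $(a_k,\lambda_k)$ has length $\sqrt{2\sigma_{k+1}}$. This is the speed of a body that has fallen a depth $\sigma_{k+1}$ under unit gravity, and $S$ is the horizontal distance it covers in time $N$. The brachistochrone cycloid gives the distance $N^2/\pi$, and a quarter circle gives $2N^2/\varpi^2$.
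\end{remark}

\subsection{Normal Solutions}
For nonlinear $\f F$, an average of residuals need not be the residual of the averaged point. To obtain a point with a small residual, we put all the weight $\lambda$ on the last iterate. We use the recursion
\begin{equation}\label{eq:rho}
\Omega(\rho_k-\rho_{k+1})^2=\rho_k(1-\rho_{k+1}^2)\quad(0\le k\le N),\qquad1=\rho_0>\rho_1>\dots>\rho_{N+1}=0 .
\end{equation}
This is the recursion of the lemniscate acceleration of Kim, Ryu and Das Gupta \cite{lemn}, which was designed for consistent systems. Our contribution here is the comparison with an arbitrary point $\f z$, which is what covers inconsistent systems.

\begin{lemma}\label{lem:rho}
For $N\ge1$, \eqref{eq:rho} has a solution with $\Omega>1$, and $\hS_N\triangleq\sqrt{\Omega^2-1}\ge(N+1)^2/\varpi^2$.
\end{lemma}
See Appendix~\ref{sec:weights} for the proof. The cases $k=0$ and $k=N$ of \eqref{eq:rho} give $\rho_1=(\Omega-1)/(\Omega+1)$ and $\rho_N=1/\Omega$. Let $n=N$, $E=\Omega+1$ and $\tau=\Omega/E$, so that $\hS_N^2=E(E-2)$. Set
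\[
\kappa_k=\frac{\hS_N^2}{2E^2\rho_k\rho_{k+1}}\quad(k<N),\qquad\kappa_N=\frac12,
\]
and define
\begin{equation}\label{eq:lemweights}
a_k=E(\rho_k-\rho_{k+1}),\qquad c_k=\frac{a_k(\kappa_k-\hf)}{\tau},\qquad\lambda_0=\dots=\lambda_{N-1}=0,\quad\lambda_N=\hS_N .
\end{equation}
The $a_k$ sum to $E$, and $a_N=1/\tau$. Since $\hf=\kappa_0\le\dots\le\kappa_{N-1}$, we have $c_k\ge0$.

\begin{theorem}[Approximate Normal Solution with Algorithm~\ref{alg:main}]\label{thm:point}
The weights \eqref{eq:lemweights} are admissible, and they give $\eps=\f0$. The point $\f x_N$, which needs $N$ evaluations, satisfies
\[
\|\f b-\f F(\f x_N)\|^2\le\inf_{\f z\in\Rd}\Big\{\|\f b-\f F(\f z)\|^2+\frac{L^2}{\hS_N^2}\|\f z\|^2\Big\}.
\]
In particular, $\ex(\f r(\f x_N))\le\varpi^4L^2R^2/(N+1)^4$ on $\mathcal P(L,R)$.
\end{theorem}
\begin{proof}
Write $S=\hS_N$. We have $K_{ij}=a_ia_j(\kappa_i+\kappa_j)+\lambda_i\lambda_j$. For $k<N$,
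\[
a_k+c_k=\frac{S^2}{2\Omega}(\rho_k-\rho_{k+1})\Big(1+\frac1{\rho_k\rho_{k+1}}\Big),\qquad\text{so}\qquad\sigma_{k+1}=\frac{S^2}{2\Omega}\Big(\frac1{\rho_{k+1}}-\rho_{k+1}\Big).
\]
By \eqref{eq:rho}, $K_{kk}=S^2(\rho_k-\rho_{k+1})^2/(\rho_k\rho_{k+1})=2\sigma_{k+1}$ for $k<N$. For the last index, $2a_N-a_N^2=1-\Omega^{-2}=S^2/\Omega^2$, and so
\[
2\sigma_{N+1}=S^2(1-\Omega^{-2})+2a_N=S^2+a_N^2=K_{NN}.
\]
This proves admissibility.

For $j<N$, we have $a_j\kappa_j=\frac{S^2}{2E}(1/\rho_{j+1}-1/\rho_j)$. Hence, for $i<N$,
\[
\frac1{a_i}\Big(\sigma_{i+1}+\sum_{j>i}K_{ji}\Big)=\kappa_iE\rho_i+\sum_{j>i}a_j\kappa_j=\frac{S^2}{2E\rho_N}+\frac{a_N}2=\frac{\sigma_{N+1}}{a_N}=\tau\sigma_{N+1}.
\]
The outer equality is immediate for $i=N$. Thus Lemma~\ref{lem:master}(a) gives $\f u_N=\tau\f s_a$. Since $\rb=\f r_N$, Lemma~\ref{lem:master}(b) completes the proof.
\end{proof}

\subsubsection{Bounded Solutions}
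Like the CR iterates, the point $\f x_N$ drifts in the direction of $\bp$. For linear systems the drift lies in the null space and can be projected out \cite{lim,liu}. For nonlinear systems such a projection changes the residual. Algorithm~\ref{alg:bounded} instead subtracts part of an estimate of $\bp$ from the right-hand side.

\begin{algorithm}[htbp]
\caption{Weighted Residual Method with Bounded Solution}\label{alg:bounded}
\begin{algorithmic}[1]
\Require $\f F$, $\f b$, $L$, $N\ge2$ and a drift allowance $D\ge0$
\State Compute $\rb$ as in Theorem~\ref{thm:ls}, with $N+1$ evaluations
\State $t=\min\{1,LD/(\hS_N\|\rb\|)\}$, or $t=1$ if $\rb=\f0$
\State Compute $\f x=\f x_N$ as in Theorem~\ref{thm:point}, for the right-hand side $\f b-(1-t)\rb$
\State \Return $\f x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded Solution with Algorithm~\ref{alg:bounded}]\label{thm:bounded}
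On $\mathcal P(L,R)$, Algorithm~\ref{alg:bounded} uses $2N+1$ evaluations and returns $\f x$ with
\[
\|\f x\|\le6R+D,\qquad\|\f F(\f x)-\bt\|\le3LR/\hS_N .
\]
If $D\ge R>0$, then also
\[
\ex(\f r(\f x))\le\frac{8L^2R^2}{\hS_N^2}+\frac{2\|\bp\|LR^2}{D\hS_N}.
\]
\end{theorem}
\begin{proof}
Let $S=\hS_N$, $\varepsilon=R/S$ and $\beta=\|\bp\|$. We use the inequality $\hS_N\le S_{N+1}$, which is proved independently in Remark~\ref{rem:point}. With Theorem~\ref{thm:ls} and \eqref{eq:proj}, it gives $\|\rb-\bp\|\le\varepsilon$.

Let $\f z$ be a normal solution of \eqref{eq:system} with $\|\f z\|\le R$. Its residual in the shifted system is $\f q=t\bp+\f e$, where $\f e=(1-t)(\bp-\rb)$ has norm at most $\varepsilon$. The shifted residual of $\f x$ is $\f v+\f q$, where $\f v=\f r(\f x)-\bp=\bt-\f F(\f x)$. Put $\f w=\f s_a-E\f q-\f z$. Lemma~\ref{lem:master}(b) for the shifted system reads $S^2\|\f v+\f q\|^2+\|\f w\|^2\le R^2+S^2\|\f q\|^2$. Expanding,
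\[
\|\f v+\f e\|^2+2t\lr{\f v,\bp}+\|\f w\|^2/S^2\le\varepsilon^2+\|\f e\|^2\le2\varepsilon^2 .
\]
By \eqref{eq:proj}, each term on the left is nonnegative. Therefore
\[
\|\f v\|\le(1+\sqrt2)\varepsilon,\qquad t\lr{\f v,\bp}\le\varepsilon^2,\qquad\|\f w\|\le\sqrt2R .
\]
From $\f u_N=\tau\f s_a$, we get $\f x=\tau(\f w+\f z)+(\Omega-1)\f q-\f v$. Since $\Omega-1\le S$, $S\ge9/\varpi^2>1.3$ and $\beta\le\|\rb\|$,
\[
\|\f x\|\le(1+\sqrt2)R+S(t\beta+\varepsilon)+2R\le6R+D .
\]
If $D\ge R$, then $\|\rb\|\le\beta+\varepsilon$ gives $1/t\le1+S\beta/D$. Hence
\[
\ex(\f r(\f x))=\|\f v\|^2+2\lr{\f v,\bp}\le8\varepsilon^2+2\varepsilon^2S\beta/D .\qedhere
\]
\end{proof}

For a linear system, $\ex(\f r(\f x))=\|\f F(\f x)-\bt\|^2$, so the term containing $\|\bp\|$ can be omitted. Theorem~\ref{thm:drift} shows that it cannot be omitted in general.

\section{Lower Bounds}\label{sec:lower}
Our hard systems are smoothed maxima of affine functions, as in \cite{drori,dtlower}, combined with a resisting oracle \cite{ny}. The new ingredient is a choice of slopes that hides a nonzero $\bp$.

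\subsection{Hard Systems}
Let $J$ be $\{0,\dots,N\}$ or $\{-1,0,\dots,N\}$. A \emph{chain} is a basis $(\f v_j)_{j\in J}$ of $\mathbb R^{|J|}$, together with numbers $(\omega_j)_{j\in J}$, such that for $0\le k<j\le N$,
\begin{equation}\label{eq:chain}
\lr{\f v_i,\f v_k-\f v_j}=0\quad(i<k),\qquad\omega_k-\omega_j\ge\lr{\f v_k,\f v_k-\f v_j}\ge0 .
\end{equation}
Let $(\f e_j)_{j\in J}$ be the Gram--Schmidt orthonormalization of $(\f v_j)_{j\in J}$. For $\f U\in\mathbb R^{d\times|J|}$ with orthonormal columns, define
\begin{equation}\label{eq:fU}
f_{\f U}(\f x)=\max_{\f w}\Big\{\sum_jw_j\big(\omega_j+\lr{\f U\f v_j,\f x}\big)-\frac12\Big\|\sum_jw_j\f v_j\Big\|^2\Big\},
\end{equation}
where $\f w$ ranges over the probability vectors on $J$.

This function is the conjugate of a $1$-strongly convex function. So it is convex with a $1$-Lipschitz gradient, and $\nabla f_{\f U}(\f x)=\f U\sum_jw_j\f v_j$ at the maximizer $\f w$. A probability vector $\f w$ is the maximizer if and only if every index in its support maximizes
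\[
\ell_j=\omega_j+\Big\langle\f v_j,\ \f U^\top\f x-\sum_iw_i\f v_i\Big\rangle .
\]
We take $\varphi=f_{\f U}+\lr{\f b,\cdot}$. All attainable residuals then lie in the convex hull of the vectors $-\f U\f v_j$.

\begin{lemma}\label{lem:resist}
Let $d\ge2N+3$. For every chain and every $N$-evaluation method, there is a matrix $\f U$ such that the output of the method on \eqref{eq:fU} is orthogonal to $\f U\f e_N$.
\end{lemma}
\begin{proof}
Suppose that $\f x\perp\f U\f e_j$ for all $j\ge k$, where $k\ge0$. Then $\f U^\top\f x$ lies in the span of $\{\f v_i:i<k\}$. Let $\f w$ solve \eqref{eq:fU} among the probability vectors supported on indices at most $k$. For $j>k$, \eqref{eq:chain} gives
\[
\ell_k-\ell_j=\omega_k-\omega_j-w_k\lr{\f v_k,\f v_k-\f v_j}\ge0 .
\]
So $\f w$ solves the full problem. Consequently, $f_{\f U}(\f x)$ and $\nabla f_{\f U}(\f x)$ depend only on the vectors $\f U\f e_i$ with $i\le k$.

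Now build $\f U$ while the method runs. If $-1\in J$, choose the unit vector $\f U\f e_{-1}$ arbitrarily. Let $\f x_0,\dots,\f x_{N-1}$ be the queries, and let $\f x_N$ be the output. When $\f x_k$ is announced, choose $\f U\f e_k$ to be a unit vector orthogonal to $\f x_0,\dots,\f x_k$ and to all earlier $\f U\f e_i$. There are at most $2N+2$ constraints, so this is possible. By the first paragraph, later choices do not change the answers already given.
\end{proof}

\subsection{Exact Optimality}
\begin{theorem}[Exact Minimax Errors]\label{thm:lower}
Let $L,R>0$ and $d\ge2N+3$, and consider any $N$-evaluation method with output $\f r$.
\begin{enumerate}[label=(\roman*)]
\item If $N\ge2$, there is a system in $\mathcal P(L,R)$ for which either $\f r$ is not attainable or $\ex(\f r)\ge L^2R^2/S_N^2$.
\item If $N\ge1$, the supremum of $\|\f r-\bp\|$ over $\mathcal P(L,R)$ is at least $LR/T_N$.
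\end{enumerate}
Thus the bounds $L^2R^2/S_N^2$ and $LR/T_N$ in Theorems~\ref{thm:ls} and~\ref{thm:est} are the minimax values.
\end{theorem}
\begin{proof}
It suffices to treat $L=1$ and one convenient radius $R_0$. The general case follows on replacing $f(\f x)$ by $L(R/R_0)^2f(R_0\f x/R)$.

\emph{Common construction.} For $0\le j<N$, let $a_j,\gamma_j>0$ and $\delta_j\ge0$. Put $\Gamma_j=\sum_{k\ge j}\gamma_k$ and $\mu_j=\sum_{k\ge j}\delta_k$, and define the symmetric matrix $\f G$ by
\[
G_{ij}=\gamma_j\,\mathbf 1_{\{i=j\}}-\mu_{\max\{i,j\}} .
\]
Suppose that
\begin{equation}\label{eq:Ga}
(\f{Ga})_j=\Gamma_j-\mu_j>0\qquad(0\le j<N).
\end{equation}
The off-diagonal entries of $\f G$ are nonpositive. So $\mathrm{diag}(\f a)\,\f G\,\mathrm{diag}(\f a)$ is strictly diagonally dominant with a positive diagonal, and $\f G$ is positive definite. For any $\beta>0$ with $\beta^2>\bmu^\top\f G^{-1}\bmu$, there are therefore linearly independent vectors $\f h_0,\dots,\f h_{N-1},\f p\in\mathbb R^{N+1}$ with
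\[
\lr{\f h_i,\f h_j}=G_{ij},\qquad\lr{\f h_j,\f p}=\mu_j,\qquad\|\f p\|=\beta .
\]
Set $\f h_N=\f0$, $\Gamma_N=0$, $\f v_j=\f p+\f h_j$ and $\omega_j=\Gamma_j$. Then $\lr{\f v_i,\f h_j}=0$ for $i<j$, and $\lr{\f v_k,\f h_k}=\gamma_k$ for $k<N$. Hence \eqref{eq:chain} holds. Choose $\f U$ by Lemma~\ref{lem:resist}.

Consider $\f z=-\f U\sum_ja_j\f h_j$ and the probability vector concentrated at $N$. By \eqref{eq:Ga}, $\ell_j-\ell_N=\Gamma_j-(\f{Ga})_j-\mu_j=0$ for all $j<N$. So $\f r(\f z)=-\f{Up}$. Since $\lr{\f v_j-\f p,\f p}\ge0$ for all $j$, the vector $\f p$ has the least norm in the convex hull of the $\f v_j$. It follows that $\bp=-\f{Up}$, and that $\f z$ is a normal solution with
\[
R_0^2\triangleq\|\f z\|^2=\f a^\top\f{Ga}.
\]

\emph{Proof of (ii).} Take $\delta_j=0$, and take $\gamma_j,a_j$ from Lemma~\ref{lem:cycloid}. Then \eqref{eq:Ga} holds, $R_0^2=T_N$, and the vectors $\f h_j,\f p$ are mutually orthogonal. Since $\f r\perp\f U\f e_N$, the error $\|\f r-\bp\|$ is at least $|\lr{\f p,\f e_N}|$. This is the distance from $\f p$ to the span of $\f v_0,\dots,\f v_{N-1}$, and its square is
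\[
\min_{\f w\in\mathbb R^N}\Big\{\sum_j\gamma_jw_j^2+\beta^2\Big(1-\sum_jw_j\Big)^2\Big\}=\frac1{T_N+\beta^{-2}} .
\]
As $\beta\to\infty$, this tends to $R_0^2/T_N^2$.

\emph{Proof of (i).} Take the circular weights, and write $S=S_N$. The second identity in \eqref{eq:chord} shows that $a_k>1$. Set $\gamma_N=0$ and $\gamma_{N-1}=1$, and determine the other $\gamma_k,\delta_k$ backward from
\begin{align}
(a_k-1)\gamma_k-(\sigma_{k+1}-1)\delta_k&=a_{k+1}\gamma_{k+1}&&(0\le k\le N-1),\label{eq:back1}\\
\lambda_k\gamma_k+\xi_{k+1}\delta_k&=\lambda_{k+1}\gamma_{k+1}&&(0\le k\le N-2),\label{eq:back2}
\end{align}
where the right-hand side of \eqref{eq:back1} is zero for $k=N-1$.

We first check the signs. For $k=N-1$, \eqref{eq:back1} gives $0<\delta_{N-1}<\gamma_{N-1}$, since $1<a_{N-1}<\sigma_N$. For $k\le N-2$, the two equations have the positive determinant $(a_k-1)\xi_{k+1}+\lambda_k(\sigma_{k+1}-1)$, and
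\[
\gamma_k=\gamma_{k+1}\,\frac{a_{k+1}\xi_{k+1}+\lambda_{k+1}(\sigma_{k+1}-1)}{(a_k-1)\xi_{k+1}+\lambda_k(\sigma_{k+1}-1)}>0 .
\]
Subtract $\sigma_{k+1}-1$ times \eqref{eq:back1} from $\xi_{k+1}$ times \eqref{eq:back2}, and use \eqref{eq:chord}. This gives
\[
(1+S^2)\delta_k=\gamma_k+\sigma_{k+2}\gamma_{k+1}>0 .
\]
Also, \eqref{eq:back1} and $a_k\le\sigma_{k+1}$ give $\delta_k\le\gamma_k$. Hence $\Gamma_j-\mu_j>0$ for all $j<N$.

Summing \eqref{eq:back1} and \eqref{eq:back2} over $k\ge j$, and using $\xi_N=0$, we obtain
\begin{align*}
(\f{Ga})_j&=a_j\gamma_j-\sum_{k\ge j}\sigma_{k+1}\delta_k=\Gamma_j-\mu_j,\\
(\f G\bl)_j+S\mu_j&=\lambda_j\gamma_j+\sum_{k\ge j}\xi_{k+1}\delta_k=\lambda_{N-1}.
\end{align*}
The first line is \eqref{eq:Ga}. The second shows that $\f w=\bl/S$ minimizes the convex function $\f w^\top\f{Gw}+2\bmu^\top\f w$ subject to $\sum_jw_j=1$.

Suppose that $\f r$ is attainable. Then $\f r=-\f U\sum_jw_j\f v_j$ for a probability vector $\f w$, and $\f r\perp\f U\f e_N$ forces $w_N=0$. Therefore
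\[
\ex(\f r)=\f w^\top\f{Gw}+2\bmu^\top\f w\ge\big(\bl^\top\f G\bl+2S\bmu^\top\bl\big)/S^2 .
\]
It remains to show that the numerator is $R_0^2$. By \eqref{eq:Ga}, $\f a^\top\f{Ga}=\sum_k\sigma_{k+1}(\gamma_k-\delta_k)$. The definition of $\f G$ and Lemma~\ref{lem:circle} give
\begin{align*}
\f a^\top\f{Ga}+\bl^\top\f G\bl+2S\bmu^\top\bl&=\sum_k(a_k^2+\lambda_k^2)\gamma_k-\sum_k(\sigma_{k+1}^2+\xi_{k+1}^2-S^2)\delta_k\\
&=2\sum_k\sigma_{k+1}(\gamma_k-\delta_k)=2\f a^\top\f{Ga}.
\end{align*}
So $\ex(\f r)\ge R_0^2/S^2$.
\end{proof}

\begin{remark}\label{rem:point}
A method that returns a point $\f x$ after $N$ evaluations can return $\f r(\f x)$ after $N+1$. By Theorem~\ref{thm:lower}(i), its worst-case excess is at least $L^2R^2/S_{N+1}^2$ when $d\ge2N+5$. Comparing with Theorem~\ref{thm:point} gives $\hS_N\le S_{N+1}$. Since $\limsup_NS_{N+1}^2/\hS_N^2\le4$, Theorem~\ref{thm:point} is asymptotically optimal up to a factor of four. Theorems~\ref{thm:ls} and~\ref{thm:lower} also show that the number $S_N$ in Lemma~\ref{lem:circle} is unique.
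\end{remark}

\subsection{Necessity of the Drift}
\begin{theorem}[Cost of a Bounded Solution]\label{thm:drift}
Let $L,\beta>0$, $D\ge R>0$ and $d\ge2N+3$. For every $N$-evaluation method with output $\f x$, there is a system in $\mathcal P(L,R)$ with $\|\bp\|=\beta$ for which either $\|\f x\|>D$ or
\[
\ex(\f r(\f x))\ge\frac{L^2R^2}{4(N+1)^4}+\frac{\beta LR^2}{4D(N+1)^2}.
\]
\end{theorem}
\begin{proof}
Let $\f e_{-1},\dots,\f e_N$ be orthonormal. Put $s=R/(2(N+1)^{3/2})$ and $\eta=s^2(N+1)/(2D)$. Define $\f v_{-1}=\beta\f e_{-1}$, $\omega_{-1}=0$, and
\[
\f v_j=(\beta+\eta)\f e_{-1}+s\f e_j,\qquad\omega_j=s^2(2N+2-j)+\beta\eta\qquad(0\le j\le N).
\]
This is a chain, since $\f v_k-\f v_j=s(\f e_k-\f e_j)$ for $0\le k<j$. Choose $\f U$ by Lemma~\ref{lem:resist}. At a point $\f x$, for $j\ge0$,
\[
\ell_j-\ell_{-1}=s^2(2N+2-j)+\lr{\f U(\eta\f e_{-1}+s\f e_j),\f x}-\eta^2(1-w_{-1})-s^2w_j .
\]
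At $\f z=-s\f U\sum_{j\ge0}(2N+2-j)\f e_j$ with $w_{-1}=1$, all these differences vanish. So $\f r(\f z)=-\f U\f v_{-1}$. Since $\f v_{-1}$ has the least norm in the convex hull of the $\f v_j$, the point $\f z$ is a normal solution and $\|\bp\|=\beta$. Moreover, $\|\f z\|^2\le4s^2(N+1)^3=R^2$.

Now suppose that the output satisfies $\|\f x\|\le D$, and let $\f w$ be its maximizer. We have $\eta D=s^2(N+1)/2$, and $D\ge R$ gives $\eta^2\le s^2(N+1)/16$. Since $\f x\perp\f U\f e_N$,
\[
\ell_N-\ell_{-1}\ge s^2(N+1)-\eta D-\eta^2>0 .
\]
Hence $w_{-1}=0$, and
\[
\|\f r(\f x)\|^2=(\beta+\eta)^2+s^2\sum_{j\ge0}w_j^2\ge\beta^2+2\beta\eta+\frac{s^2}{N+1}.
\]
Substituting $s$ and $\eta$ gives the claim.
\end{proof}

Together with Theorem~\ref{thm:bounded}, applied with allowance $D/7$, this proves the last row of Table~\ref{table:summary}. In particular, for fixed $L$, $R$ and $\beta>0$, any family of methods with worst-case excess $O(N^{-4})$ must return points of norm at least of order $N^2$ on some systems.

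\section{Conclusion}
We studied inconsistent systems whose left-hand side is the Lipschitz gradient of a convex function. For deterministic first-order methods in sufficiently high dimension, and systems with a normal solution of bounded norm, we found the exact complexity of two tasks: minimizing the norm of an attainable residual, and estimating $\bp$. One short recurrence is optimal for both, with two different sets of weights. A point whose squared residual is within $O(N^{-4})$ of optimal can also be computed. Unlike in the linear case, however, no method can keep such a point bounded on all systems.

Our methods need $L$ and the number of evaluations in advance. The exact constant for methods that return a point remains undetermined, and we have not treated randomized methods or nonlinear analogues of indefinite systems.

\appendix
\section{Construction of the Weights}\label{sec:weights}

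\begin{proof}[Proof of Lemma~\ref{lem:circle}]
For $\varrho\ge1$, set $\theta_N=\pi/2$ and, for $k=N-1,\dots,1$,
\[
\theta_k=\max\Big\{0,\ \theta_{k+1}-2\arcsin\Big(\frac1\varrho\sqrt{\frac{1+\varrho\sin\theta_{k+1}}2}\,\Big)\Big\}.
\]
These angles depend continuously on $\varrho$. At $\varrho=1$ we have $\theta_1=0$, while $\theta_1\to\pi/2$ as $\varrho\to\infty$. So some $\varrho>1$ satisfies $\varrho\sin\theta_1=1$. For this $\varrho$, all the angles are positive and the truncation is inactive.

Put $S_N=\sqrt{\varrho^2-1}$, $(\sigma_0,\xi_0)=(0,S_N)$, and $(\sigma_k,\xi_k)=(1+\varrho\sin\theta_k,\varrho\cos\theta_k)$ for $k\ge1$. Then $(\sigma_1,\xi_1)=(2,S_N)$. For $k\ge1$, the recursion says that the chord from point $k$ to point $k+1$ has squared length $2\sigma_{k+1}$. The same is true for $k=0$. This proves the identities and the monotonicity.

An arc is at least as long as its chord, so $\theta_{k+1}-\theta_k\ge\sqrt{2\sin\theta_{k+1}/\varrho}$. Therefore
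\[
\int_{\theta_k}^{\theta_{k+1}}\frac{d\theta}{\sqrt{\sin\theta}}\ge\sqrt{\frac2\varrho}\quad(1\le k<N),\qquad\int_0^{\theta_1}\frac{d\theta}{\sqrt{\sin\theta}}\ge2\sqrt{\theta_1}\ge\frac2{\sqrt\varrho}.
\]
Adding these gives $\varrho\ge2(N-1+\sqrt2)^2/\varpi^2$. For $N\ge2$, we have $(N-1+\sqrt2)^4-N^4>17>\varpi^4/4$. Hence $S_N^2=\varrho^2-1\ge4N^4/\varpi^4$.

As $N\to\infty$, we have $\varrho\to\infty$ and $\theta_1\to0$, and all the steps are $O(\varrho^{-1/2})$. Fix $0<\varepsilon<\pi/2$. On the steps with $\theta_{k+1}\ge\varepsilon$, the integral above equals $(1+o(1))\sqrt{2/\varrho}$, uniformly in $k$. For large $N$ these steps cover $[\varepsilon,\pi/2]$, so
\[
\int_\varepsilon^{\pi/2}\frac{d\theta}{\sqrt{\sin\theta}}\le(1+o(1))\,N\sqrt{2/\varrho}.
\]
Letting $\varepsilon\to0$ gives $\limsup_NS_N/N^2\le2/\varpi^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycloid}]
The objective in \eqref{eq:TN} is at least $\hf\sum_k(\gamma_k+1/\gamma_k)$, so it has a minimizer with positive entries. Setting its derivative in $\gamma_k$ to zero gives
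\[
\frac{1+\Gamma_k^2}{2\gamma_k^2}=\sum_{i\le k}\frac{\Gamma_i}{\gamma_i},
\]
which is $a_k^2+\lambda_k^2=2\sigma_{k+1}$. Next,
\[
\sum_ka_k^2\gamma_k=\sum_ka_k\Gamma_k=\sum_k\sigma_{k+1}\gamma_k=\frac12\sum_k(a_k^2+\lambda_k^2)\gamma_k=T_N .
\]
Hence $\sum_k\lambda_k=\sum_k\lambda_k^2\gamma_k=T_N$ as well.

For the lower bound, $\sum_k\gamma_k/(1+\Gamma_k^2)\le\int_0^\infty(1+t^2)^{-1}dt=\pi/2$. The Cauchy--Schwarz inequality then gives $T_N\ge N^2/\pi$. For the upper bound, take $\Gamma_k=\cot((k+1)\eta)$ with $\eta=\pi/(2N+2)$. Then
\[
\frac{1+\Gamma_k^2}{\Gamma_k-\Gamma_{k+1}}=\cot\eta+\cot((k+1)\eta)\le\frac1\eta\Big(1+\frac1{k+1}\Big),
\]
and summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
For $\Omega\ge1$, set $\rho_{N+1}=0$. For $k=N,\dots,1$, let $\rho_k$ be the minimum of $1$ and the larger root of $\Omega(\rho-\rho_{k+1})^2=\rho(1-\rho_{k+1}^2)$. These numbers are continuous in $\Omega$, and $\rho_k>\rho_{k+1}$ whenever $\rho_{k+1}<1$.

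At $\Omega=1$ we have $\rho_1=1$, while $\rho_1\to0$ as $\Omega\to\infty$. So some $\Omega>1$ satisfies $\rho_1=(\Omega-1)/(\Omega+1)$. For this $\Omega$ the truncation is inactive, and $\rho_0=1$ completes a solution of \eqref{eq:rho}.

On $[\rho_{k+1},\rho_k]$, we have $\rho(1-\rho^2)\le\rho_k(1-\rho_{k+1}^2)$. By \eqref{eq:rho}, the integral of $(\rho(1-\rho^2))^{-1/2}$ over each of these $N+1$ intervals is at least $\Omega^{-1/2}$. Over $[0,\rho_N]$ it is at least $2\sqrt{\rho_N}=2\Omega^{-1/2}$. Hence $\Omega\ge(N+2)^2/\varpi^2$. Since $(N+2)^4-(N+1)^4\ge65>\varpi^4$, we conclude that $\Omega^2-1\ge(N+1)^4/\varpi^4$.
\end{proof}

\end{document}
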